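\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ut}{\underline{t}}

\begin{document}
\title[The critical bulk parameter of an adaptive HDG method]{The critical bulk parameter for asymptotic exactness of an adaptive HDG method for Neumann boundary control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the hybridizable discontinuous Galerkin discretization of degree $k\geq1$ of a box constrained Neumann boundary control problem, the mismatch between discrete fluxes and discrete gradients bounds the total error from below with constant one. We ask whether this bound becomes exact along the adaptive loop. We consider a nonconvex polygon with largest angle $\pi/\lambda$ whose strongest singularity is present in the solution, smooth volume data that are analytic in the domain, and a sidewise polynomial Neumann datum. The method uses the stabilization $h^{-\beta}$ with $\lambda<\beta<1$, a shape-independent normalization of the residual indicators, D\"orfler marking and one bisection per marked element. We prove that the answer changes at the bulk parameter
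\[
\theta_c=\frac{1-2^{-\lambda}}{1-2^{-k}}.
\]
For $\theta>\theta_c$ the bound is not asymptotically exact. For $\theta<\theta_c$ it is, provided that the marking contains a safeguard against accidentally small indicators, and the squared error then decays with the exact mean factor $1-\theta(1-2^{-k})$ per step. Nothing is assumed about the active set or about the structure of the generated meshes.
\end{abstract}
\maketitle

\section{Introduction}
An adaptive finite element method uses its error estimator to decide where to refine and when to stop. For the second purpose one would like the estimator to be asymptotically exact, which means that its ratio to the error tends to one.

Asymptotic exactness is classically derived from superconvergence for smooth solutions on uniform or quasi-uniform meshes; see Brandts \cite{b1994} for mixed methods and Bank and Xu \cite{bx2003} for recovery estimators. For corner singularities, Wu and Zhang \cite{wz2007} proved superconvergent recovery under conditions on the structure and the density of the mesh, and they observed numerically that adaptive meshes meet these conditions. We refer to \cite{cl2010,w2010} for related results. In these works the required mesh properties are assumed or built in, and are not deduced from the marking strategy.

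The theory of the adaptive loop has concentrated on convergence rates. With D\"orfler marking \cite{d1996}, optimal rates were proved for a sufficiently small bulk parameter $\theta$ in \cite{s2007,ckns2008,cfpp2014}, and for control problems in \cite{gy2017}. A contraction property of adaptive hybridizable discontinuous Galerkin (HDG) methods was obtained in \cite{cnz2016}. Recently, Diening and Storn \cite{ds2026} showed for conforming elements that every $\theta<1$ yields optimal rates. In that setting, therefore, rates do not single out any value of $\theta$.

In \cite{lc2020}, Leng and Chen introduced a residual estimator for the HDG discretization of a Neumann boundary control problem. Its first term is the mismatch $\mu$ between the discrete fluxes and gradients, and they noted that this term bounds the error $E$ from below with constant one. On an L-shaped domain they reported an effectivity index of the full estimator between $0.96$ and $1$ for $k=1$, but between $0.6$ and $1.2$ for $k=2$. They also observed the expected convergence for $\theta$ below some unspecified value. This suggests a question which, as far as we know, has not been asked: \emph{for which $\theta$ does $\mu/E$ tend to one along the adaptive loop?}

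In this paper, we show that the critical value is
\begin{equation}\label{thetac}
\theta_c=\frac{1-2^{-\lambda}}{1-2^{-k}},
\end{equation}
where $\pi/\lambda>\pi$ is the largest angle of the polygon. The idea is as follows. Where the solution is smooth, one step multiplies the squared estimator by
\begin{equation}\label{kappa}
\kappa=1-\theta(1-2^{-k}).
\end{equation}
At the corner, one bisection can only gain the factor $2^{-\lambda}$. If $\kappa<2^{-\lambda}$, the corner falls behind and holds a share of the error that $\mu$ does not measure exactly. The main work is to show that pollution, mesh closure and the kinks of the control do not move this balance.

We work under assumptions (A1)--(A2) below, and we depart from \cite{lc2020} in three respects. First, the stabilization is $h_K^{-\beta}$ with $\lambda<\beta<1$, because for $\beta=1$ the flux is in general of no higher order than the gradient \cite{cgs2010}. Second, an exact threshold can only refer to fixed weights in the indicators. We use weights that do not depend on the shape of the element, and we add a boundary oscillation. Third, for $\theta<\theta_c$ the marking contains a safeguard against accidentally small indicators. The result for $\theta>\theta_c$ holds with or without it.

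Section \ref{sec2} states the problem and Section \ref{sec3} its discretization. Section \ref{sec4} studies the estimator on a fixed mesh, and Section \ref{sec5} describes the meshes produced by the algorithm. The two main theorems are proved in Section \ref{sec6}, and Section \ref{sec7} draws conclusions.

We write $A\lesssim B$ if $A\leq CB$ with $C$ independent of the mesh and of the step of the algorithm, and $A\simeq B$ if $A\lesssim B\lesssim A$.

\section{The Neumann boundary control problem}\label{sec2}
Let $\Omega\subset\mathbb{R}^2$ be a connected Lipschitz polygon with boundary $\Gamma$ and largest interior angle $\pi/\lambda$, where $1/2<\lambda<1$. The norm of $L^2(D)$ is $\|\cdot\|_D$, and the norm and seminorm of $H^s(D)$ are $\|\cdot\|_{s,D}$ and $|\cdot|_{s,D}$. We omit $D=\Omega$. Given $\alpha>0$ and constants $u_a<u_b$, we minimize
\[
\tfrac12\|y-y_d\|^2+\tfrac{\alpha}{2}\|u\|_\Gamma^2\quad\text{over}\quad U_{ad}=\{u\in L^2(\Gamma):u_a\leq u\leq u_b\},
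\]
subject to $-\Delta y+y=f$ in $\Omega$ and $\partial_{\bn}y=u+g$ on $\Gamma$. The solution is characterized by
\[
-\Delta z+z=y-y_d\ \text{ in }\Omega,\qquad \partial_{\bn}z=0\ \text{ on }\Gamma,\qquad u=\Pi_{U_{ad}}(-z/\alpha),
\]
where $\Pi_{U_{ad}}$ is the pointwise truncation. We treat the state and the adjoint state together, with all operators acting componentwise:
\[
Y=(y,z),\quad \bP=(\mathbf p,\mathbf q)=-\nabla Y,\quad S=(f-y,\,y-y_d-z),\quad G=(u+g,\,0).
\]
Then
\begin{equation}\label{weak}
(\bP,\nabla v)+(S,v)+\langle G,v\rangle_\Gamma=0\qquad\forall v\in H^1(\Omega).
\end{equation}
The state and adjoint state belonging to an arbitrary control $v$ are denoted by $Y(v)=(y(v),z(v))$.

We use three standard facts \cite{d1988,g1985} on the Neumann problem for $-\Delta+1$, or for $-\Delta$ modulo constants.
\begin{itemize}
\item[(R1)] The solution operator is bounded from $(H^{3/4}(\Omega))'$ to $H^{5/4}(\Omega)$.
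\item[(R2)] For $1/2<s<\lambda$, a source in $L^2(\Omega)$ and a boundary datum in $H^{s-1/2}$ on each side give a solution in $H^{1+s}(\Omega)$, with the corresponding bound.
\item[(R3)] If the datum is in $H^{1/2}$ on each side, the solution is in $H^2(\Omega)$ up to multiples of the cut-off singular functions $r^{\pi/\omega}\cos(\pi\varphi/\omega)$ at the corners with angle $\omega>\pi$.
\end{itemize}
By (R2), $z$ and $u$ are in $H^1$ on each side. We assume throughout:
\begin{itemize}
\item[(A1)] $f,y_d\in C^\infty(\overline\Omega)$ are analytic in $\Omega$, and $g$ is a polynomial on each side.
\item[(A2)] At some corner with angle $\pi/\lambda$, the singular function has a nonzero coefficient in $y$ or in $z$.
\end{itemize}
Let $\Psi=|\nabla^{k+1}Y|$ be the Euclidean norm of the full tensor of derivatives of order $k+1$. The function $\Psi^2$ is analytic in $\Omega$ by (A1) and unbounded by (A2). Hence
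\begin{equation}\label{level}
\text{every level set of $\Psi$ has measure zero.}
\end{equation}

\section{The HDG discretization}\label{sec3}
Let $\T_0$ be a conforming triangulation with matching refinement edges \cite{bdd2004}. A mesh $\T$ is a conforming refinement of $\T_0$ by newest vertex bisection. The generation of a triangle is the number of bisections that produce it, and the triangles of one generation form a mesh. We put $h_K=|K|^{1/2}$ and $\bar h=\max_K h_K$. The patch $\omega_K$ consists of the elements touching $K$, and $\omega_K^2$ of those touching $\omega_K$. We recall the following properties \cite{bdd2004,s2008}.
\begin{itemize}
\item[(M1)] Up to similarity there are finitely many patches. Elements $K,K'$ that do not touch have distance $\gtrsim\max\{h_K,h_{K'}\}$.
\item[(M2)] Suppose that the elements of $\M\subset\T$ are bisected once and the smallest conforming closure is taken. If a triangle $K'$ is bisected in this process, then some $K\in\M$ of at least the same generation satisfies $\operatorname{dist}(K,K')\lesssim h_{K'}$.
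\end{itemize}
For numbers $a_K$ we write $a(\mathcal S)^2=\sum_{K\in\mathcal S}a_K^2$ and $a=a(\T)$. The $L^2$-projections onto polynomials of degree $j$ on elements and on edges are $\Pi_j$ and $\Pi_j^\partial$. Derivatives of discrete functions are taken elementwise.

Fix $k\geq1$ and $\beta\in(\lambda,1)$, and set $\tau_K=h_K^{-\beta}$. The unknowns $\bP_h=(\mathbf p_h,\mathbf q_h)$ and $Y_h=(y_h,z_h)$ are polynomials of degree $k$ on each element, and $\widehat Y_h=(\widehat y_h,\widehat z_h)$ is a polynomial of degree $k$ on each edge. With
\[
J=Y_h-\widehat Y_h,\qquad S_h=(f-y_h,\,y_h-y_d-z_h),\qquad G_h=(u_h+g,\,0),
\]
the scheme of \cite{lc2020} reads
\begin{subequations}\label{hdg}
\begin{align}
(\bP_h+\nabla Y_h,\br)_K&=\langle J,\br\cdot\bn\rangle_{\partial K},\label{hdg1}\\
(S_h-\nabla\cdot\bP_h,w)_K&=\tau_K\langle J,w\rangle_{\partial K},\label{hdg2}\\
\textstyle\sum_K\langle\bP_h\cdot\bn+\tau_KJ,\widehat w\rangle_{\partial K}&=-\langle G_h,\widehat w\rangle_\Gamma,\label{hdg3}\\
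u_h&=\Pi_{U_{ad}}(-\widehat z_h/\alpha),
\end{align}
\end{subequations}
for all test functions of degree $k$. This is the optimality system of the strictly convex, variationally discretized problem \cite{h2005}, so it has a unique solution. The error of \cite{lc2020} and the mismatch are
\begin{align*}
E&=\|u-u_h\|_\Gamma+\|\mathbf p-\mathbf p_h\|+\|y-y_h\|_1+\|\mathbf q-\mathbf q_h\|+\|z-z_h\|_1,\\
\mu&=\|\mathbf p_h+\nabla y_h\|+\|\mathbf q_h+\nabla z_h\|.
\end{align*}
In the analysis we also need the local quantities
\[
e_K=\|(I-\Pi_{k-1})\bP\|_K,\quad b_K=\|(I-\Pi_k)\bP\|_K,\quad \varepsilon_K=\|(I-\Pi_0)(\bP-\bP_h)\|_K .
\]
Clearly $b_K\leq\varepsilon_K$ and $b\leq e\leq E$. The sums of $e_K^2$ and of $b_K^2$ do not increase under bisection.

\begin{lemma}\label{lem:mu}
We have $\mu^2+4b^2\leq E^2$ and
\[
E-\mu\lesssim\|\bP-\bP_h\|+\|Y-Y_h\|+\|u-u_h\|_\Gamma .
\]
\end{lemma}
\begin{proof}
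The fields $\mathbf p-\mathbf p_h$ and $\nabla(y-y_h)$ add up to $-(\mathbf p_h+\nabla y_h)$. Their components orthogonal to the piecewise polynomials of degree $k$ are $\pm(I-\Pi_k)\mathbf p$. Minkowski's inequality gives
\[
\|\mathbf p-\mathbf p_h\|+\|\nabla(y-y_h)\|\geq\big(\|\mathbf p_h+\nabla y_h\|^2+4\|(I-\Pi_k)\mathbf p\|^2\big)^{1/2}.
\]
Adding the same bound for $z$ and using Minkowski's inequality again proves the first claim. The second is the triangle inequality.
\end{proof}

\section{The residual-type a posteriori error estimator}\label{sec4}
\subsection{Auxiliary results}
Let $\G$ be the $L^2$-projection onto $\nabla H^1(\Omega)$, let $\Q=I-\G$, and let $Z$ be the range of $\Q$. It consists of the divergence-free fields with zero normal trace. Let $Z_h\subset Z$ be the subspace of piecewise polynomials of degree $k$. By \eqref{hdg1}, $\bP_h\perp Z_h$. Since divergence-free Raviart--Thomas fields of index $k$ have degree $k$, \cite[Theorem 3.2]{egsv2022} contains the following result.

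\begin{lemma}\label{lem:egsv}
There is a linear map $\mathcal I:Z\to Z_h$ with $\|\bv-\mathcal I\bv\|_K\lesssim\|(I-\Pi_k)\bv\|_{\omega_K}$ for all $K\in\T$.
\end{lemma}

For $L\geq1$ we call $K,K'\in\T$ \emph{$L$-close} if
\[
\operatorname{diam}(K\cup K')\leq L\min\{h_K,h_{K'}\}.
\]
By comparing areas, at most $\pi L^4$ elements are $L$-close to a given one. If $K,K'$ are $L$-close and $K',K''$ are $L'$-close, then $K,K''$ are $2LL'$-close. The next lemma is an almost diagonality estimate of the kind familiar from \cite{fj1990}.

\begin{lemma}\label{lem:decay}
Let $\br,\br'\in L^2(\Omega)^2$ have mean zero on every element. If no element on which $\br\neq0$ is $L$-close to one on which $\br'\neq0$, then $|(\Q\br,\br')|\lesssim L^{-1/8}\|\br\|\|\br'\|$.
\end{lemma}
\begin{proof}
We may take $L$ so large that equal or touching elements are $L$-close. Then $(\Q\br,\br')=-(\G\br,\br')$. Let $\br_i$ and $\br_j'$ be the restrictions to the elements of generation $i$ and $j$, where by symmetry $i\geq j$. By (M1), their supports have distance at least $d\simeq\max\{2^{-j/2},L2^{-i/2}\}$. Write $\G\br_i=\nabla\phi$. For $\psi\in H^{5/4}(\Omega)$,
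\[
(\nabla\phi,\nabla\psi)=(\br_i,(I-\Pi_0)\nabla\psi)\lesssim2^{-i/8}\|\br_i\|\|\psi\|_{5/4},
\]
so (R1) and duality give $|\phi|_{3/4}\lesssim2^{-i/8}\|\br_i\|$.

Cover the support of $\br_j'$ by discs $B$ of radius $d/4$ centred in it, such that the discs $2B$ have bounded overlap. On $2B\cap\Omega$ the function $\phi$ is harmonic with zero Neumann data on $\Gamma$. The Caccioppoli and fractional Poincar\'e inequalities yield
\[
\|\nabla\phi\|_{B\cap\Omega}\lesssim d^{-1}\min_c\|\phi-c\|_{2B\cap\Omega}\lesssim d^{-1/4}|\phi|_{3/4,2B\cap\Omega}.
\]
Hence $|(\G\br_i,\br_j')|\lesssim2^{-|i-j|/16}L^{-1/8}\|\br_i\|\|\br_j'\|$. We sum over $i$ and $j$.
\end{proof}

\subsection{Reliability of the error estimator}
We mark with the indicators $\eta_K^2=\xi_K^2+\osc_K^2$, where
\begin{align*}
\xi_K^2&=h_K^{2k}\|\nabla^k\bP_h\|_K^2+h_K^2\|\operatorname{curl}\bP_h\|_K^2,\\
\osc_K^2&=h_K^{2\beta}\|(I-\Pi_{k-1})S_h\|_K^2+h_K^{2\beta-1}\sum_{F\subset\partial K\cap\Gamma}|F|\min_{w\in\mathcal P^k(F)}\|u_h+g-w\|_{L^\infty(F)}^2 .
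\end{align*}
The first term of $\xi_K$ is an interpolation indicator in the spirit of \cite{ej1988}. Some boundary term is needed, since \eqref{hdg} sees $G_h$ only through $\Pi_k^\partial G_h$. Apart from that term, $\eta_K$ is equivalent to the indicator of \cite{lc2020} with its residual weight $h_K$ read as $\tau_K^{-1}$, as we now show.

\begin{lemma}\label{lem:equiv}
For every $K\in\T$,
\begin{multline*}
\|\bP_h+\nabla Y_h\|_K+\tau_K^{-1}\|S_h-\nabla\cdot\bP_h\|_K+h_K^{-1/2}\|J\|_{\partial K}\\
\simeq\xi_K+\tau_K^{-1}\|(I-\Pi_{k-1})S_h\|_K .
\end{multline*}
\end{lemma}
\begin{proof}
The seminorm defining $\xi_K$ vanishes exactly on $\nabla\mathcal P^k(K)$, and $\nabla\cdot\bP_h$ has degree $k-1$. This proves ``$\gtrsim$''. It also provides $W\in\mathcal P^k(K)$, with the same mean as $Y_h$, such that $\|\bP_h+\nabla W\|_K\lesssim\xi_K$. For $\phi=Y_h-W$, equation \eqref{hdg1} becomes
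\[
(\bP_h+\nabla W,\br)_K=(\phi,\nabla\cdot\br)_K+\langle J-\phi,\br\cdot\bn\rangle_{\partial K}.
\]
In $\mathcal P^k(K)^2$ the normal trace, and the divergence up to a constant, can be prescribed freely. We take $\br\cdot\bn=h_K^{-1}(J-\phi)$ and $\nabla\cdot\br=h_K^{-2}\Pi_{k-1}\phi+\mathrm{const}$. Since $J-\phi=W-\widehat Y_h$, scaling gives
\begin{equation}\label{W}
h_K^{-1}\|\Pi_{k-1}\phi\|_K+h_K^{-1/2}\|W-\widehat Y_h\|_{\partial K}\lesssim\xi_K .
\end{equation}
Thus $\phi^\perp=(I-\Pi_{k-1})\phi$ satisfies $\|J-\phi^\perp\|_{\partial K}\lesssim h_K^{1/2}\xi_K$. A polynomial of degree $k$ that is orthogonal to $\mathcal P^{k-1}(K)$ and vanishes on an edge is zero \cite{cgs2010}, so $\|\phi^\perp\|_K\lesssim h_K^{1/2}\|\phi^\perp\|_{\partial K}$. Testing \eqref{hdg2} with $\phi^\perp$ now gives
\[
h_K^{-1/2}\|\phi^\perp\|_{\partial K}\lesssim\xi_K+\tau_K^{-1}\|(I-\Pi_{k-1})S_h\|_K .
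\]
This bounds $J$. The other two terms are then bounded by \eqref{hdg1} and \eqref{hdg2}.
\end{proof}

From now on $\sigma=\min\{1/4,1-\beta\}$.

\begin{lemma}\label{lem:weak}
We have
\[
\|u-u_h\|_\Gamma+\|Y-Y_h\|+\|Y-\widehat Y_h\|_\Gamma+\|\G(\bP-\bP_h)\|\lesssim\bar h^\sigma\eta .
\]
\end{lemma}
\begin{proof}
For $v\in H^1(\Omega)$ let $\mathcal E(v)=(\bP_h,\nabla v)+(S_h,v)+\langle G_h,v\rangle_\Gamma$. Integration by parts, \eqref{hdg2} and \eqref{hdg3} give
\begin{equation}\label{res}
\mathcal E(v)=(S_h,v-\Pi_kv)+\langle G_h,v-\Pi_k^\partial v\rangle_\Gamma-\sum_K\tau_K\langle J,v-\Pi_kv\rangle_{\partial K}.
\end{equation}
By Lemma \ref{lem:equiv}, $|\mathcal E(v)|\lesssim\bar h^{1-\beta}\eta\|\nabla v\|$.

Let $\widetilde Y$ be the continuous nodal average of $Y_h$ \cite{kp2003}, and put $\mathbf N=\bP_h+\nabla\widetilde Y$. The jumps of $Y_h$ are those of $J$, so
\begin{equation}\label{avg}
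h_K^{-1}\|Y_h-\widetilde Y\|_K+h_K^{-1/2}\|\widehat Y_h-\widetilde Y\|_{\partial K}+\|\mathbf N\|_K\lesssim\eta(\omega_K).
\end{equation}
For a continuous piecewise affine $\br_h$ vanishing on $\Gamma$, \eqref{hdg1} gives $(\mathbf N,\br_h)=(Y_h-\widetilde Y,\nabla\cdot\br_h)$. By quasi-interpolation, $|(\mathbf N,\br)|\lesssim\bar h\eta\|\br\|_1$ for $\br\in H_0^1(\Omega)^2$. Interpolating between $L^2$ and $H_0^1$, we get $|(\mathbf N,\br)|\lesssim\bar h^{1/4}\eta\|\br\|_{1/4}$ for all $\br\in H^{1/4}(\Omega)^2$.

Let $-\Delta Y^*+Y^*=S_h+Y_h$ with $\partial_{\bn}Y^*=G_h$. Then $V=Y^*-\widetilde Y$ satisfies
\[
(\nabla V,\nabla\psi)+(V,\psi)=\mathcal E(\psi)-(\mathbf N,\nabla\psi)+(Y_h-\widetilde Y,\psi)\lesssim\bar h^\sigma\eta\|\psi\|_{5/4}.
\]
By (R1), duality and \eqref{avg}, $\|Y^*-Y_h\|+\|Y^*-\widehat Y_h\|_\Gamma\lesssim\bar h^\sigma\eta$. The first component of $Y^*$ is $y(u_h)$, and therefore $\|Y^*-Y(u_h)\|_1\lesssim\|y(u_h)-y_h\|\lesssim\bar h^\sigma\eta$. The two projection formulas imply
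\[
\alpha\|u-u_h\|_\Gamma^2\leq\langle\widehat z_h-z,u-u_h\rangle_\Gamma=\langle\widehat z_h-z(u_h),u-u_h\rangle_\Gamma-\|y-y(u_h)\|^2 .
\]
This bounds $u-u_h$, and with it $\|Y-Y(u_h)\|_1$ and the first three terms of the lemma. The last term is bounded by means of
\[
(\bP_h-\bP,\nabla v)=\mathcal E(v)+(S-S_h,v)+\langle G-G_h,v\rangle_\Gamma,
\]
which follows from \eqref{weak}.
\end{proof}

\begin{lemma}\label{lem:rep}
There is a field $\bR$ with $\Pi_k\bR=0$, $\|\bR\|_K\lesssim\eta(\omega_K^2)$ and $\Q(\bP_h-\bP)=\Q\bR$. Moreover,
\begin{gather}
\|\bP-\bP_h\|\lesssim b+\bar h^\sigma\eta,\label{flux}\\
h_K\|\operatorname{curl}\bP_h\|_K\lesssim\varepsilon_K,\qquad \xi_K\lesssim e_K+\varepsilon_K,\label{xi}\\
E\lesssim\eta\lesssim e+\osc+\bar h^\sigma\eta.\label{rel}
\end{gather}
\end{lemma}
\begin{proof}
Since $\mathbf N\perp Z_h$, we have $(\bP_h-\bP,\bv)=\sum_K(\mathbf N,\bv-\mathcal I\bv)_K$ for $\bv\in Z$. The $K$th term is a linear functional bounded by $C\eta(\omega_K)\|(I-\Pi_k)\bv\|_{\omega_K}$. It therefore equals $(\bR^K,\bv)$ for a field $\bR^K$ supported in $\omega_K$ with $\Pi_k\bR^K=0$ and $\|\bR^K\|\lesssim\eta(\omega_K)$. We take $\bR=\sum_K\bR^K$.

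The field $\bv=\Q(\bP_h-\bP)$ is orthogonal to $Z_h$. Hence $\|\bv\|\leq\|\bv-\mathcal I\bv\|\lesssim b+\|\G(\bP_h-\bP)\|$, which proves \eqref{flux}. The first bound in \eqref{xi} follows from $\operatorname{curl}\bP=0$ by the bubble function technique \cite{v2013}. The second follows from it and from $h_K^k\|\nabla^k\bP_h\|_K\simeq\|(I-\Pi_{k-1})\bP_h\|_K$. Finally, $\|\bR\|\lesssim\eta$ and Lemmas \ref{lem:mu}, \ref{lem:equiv} and \ref{lem:weak} give $E\lesssim\eta$. The upper bound for $\eta$ follows from \eqref{flux} and \eqref{xi}.
\end{proof}

\subsection{Localization and reduction of the flux error}
We first show that the flux error is generated near the elements on which $b_K$ is large. For $\mathcal B=\mathcal B_0\subset\T$, let $\mathcal B_{j+1}$ consist of $\mathcal B_j$ and all elements that are $L$-close to one of $\mathcal B_j$.

\begin{lemma}\label{lem:loc}
For all $\mathcal B\subset\T$, $L\geq1$ and $N\in\mathbb N$, there is a restriction $\bR_1$ of $\bR$ to a subset of $\mathcal B_N$ such that
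\[
\|\bP_h-\bP-\Q\bR_1\|^2\lesssim\eta\,b(\T\setminus\mathcal B)+(\bar h^\sigma+L^{-1/8}+N^{-1/2})\eta^2 .
\]
\end{lemma}
\begin{proof}
For some $j<N$, the restriction $\bR_2$ of $\bR$ to $\mathcal B_{j+1}\setminus\mathcal B_j$ has norm $\lesssim N^{-1/2}\eta$. Let $\bR_1$ and $\bR_3$ be the restrictions to $\mathcal B_j$ and to $\T\setminus\mathcal B_{j+1}$. Then
\[
\|\Q\bR_3\|^2=(\bR_3,\bP_h-\bP)-(\bR_3,\G(\bP_h-\bP))-(\bR_3,\Q\bR_1)-(\bR_3,\Q\bR_2).
\]
The first term is $\lesssim\eta\,b(\T\setminus\mathcal B)$ because $\Pi_k\bR_3=0$. The others are bounded by Lemma \ref{lem:weak}, Lemma \ref{lem:decay} and the choice of $j$. It remains to note that $\bP_h-\bP-\Q\bR_1=\G(\bP_h-\bP)+\Q\bR_2+\Q\bR_3$.
\end{proof}

In the next lemma, $\osc$ is evaluated on smaller triangles with the discrete solution of $\T$ kept fixed.

\begin{lemma}\label{lem:red}
The children $K_1,K_2$ of a triangle $K$ satisfy $\osc_{K_1}^2+\osc_{K_2}^2\leq2^{1/2-\beta}\osc_K^2$. Let $1/2<s<\lambda$, and let $\mathcal S$ be a family of nonoverlapping triangles, each at least $M$ generations below an element of $\T$. Then, uniformly in $M$,
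\[
\osc(\mathcal S)\lesssim2^{-\beta M/2}\osc(\T),\qquad b(\mathcal S)\lesssim2^{-sM/2}b(\T)+\bar h^\sigma\eta .
\]
\end{lemma}
\begin{proof}
The first claim is immediate from the weights. We may thus assume that $\mathcal S$ lies exactly $M$ generations below $\T$. The volume part of $\osc$ then decreases as claimed. On a boundary edge $F$ of $\T$, let $v=u_h+g-w$ with the minimizing $w$. This continuous function has a bounded number of polynomial pieces of bounded degree, so its total variation is $\lesssim\|v\|_{L^\infty(F)}$. Summing over the subedges $F'$ gives $\sum_{F'}\min_c\|v-c\|_{L^\infty(F')}^2\lesssim\|v\|_{L^\infty(F)}^2$. This proves the bound for $\osc$.

Let $\bP^0$ be the gradient field with divergence $\Pi_{k-1}S_h$ and normal trace $-\Pi_k^\partial G_h$. It exists because $\mathcal E(1)=0$. By Lemma \ref{lem:weak} and the definition of $\osc$, we have $\|\bP-\bP^0\|\lesssim\bar h^\sigma\eta$. Fix $K\in\T$, rescale so that $h_K=1$, and put $b^0=\|(I-\Pi_k)\bP^0\|_{\omega_K}$. On the piecewise polynomial fields of degree $k$ on $\omega_K$, consider the seminorm
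\[
\operatorname{dist}_{L^2}(\br,\nabla H^1(\omega_K))+\sum_F\|[\br\cdot\bn]\|_F,
\]
where the sum contains the jumps across the interior edges of the patch. Since $\nabla\cdot\bP^0$ is a piecewise polynomial, bubble functions show that its value at $\Pi_k\bP^0$ is $\lesssim b^0$. By (M1) and finite dimensionality, some $\br$ in its kernel satisfies $\|\bP^0-\br\|_{\omega_K}\lesssim b^0$.

Write $\bP^0-\br=\nabla V$. Then $\Delta V\in L^2(\omega_K)$ and $\partial_{\bn}V|_\Gamma$ are piecewise polynomials, and bubble functions bound them by $Cb^0$. Piecewise polynomials on a side belong to $H^{s-1/2}$, since $s<1$. Thus (R2), a cut-off and (M1) give $|\nabla V|_{s,K}\lesssim b^0$. For $K'\in\mathcal S$ inside $K$,
\[
\|(I-\Pi_k)\bP^0\|_{K'}\leq\|(I-\Pi_0)\nabla V\|_{K'}\lesssim2^{-sM/2}|\nabla V|_{s,K'} .
\]
We square and sum over $K'$ and $K$.
\end{proof}

Finally we show that $b_K$ and $\osc_K$ are of higher order than $e_K$, however many kinks the control has. Put $r_0=2/(k+1)$.

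\begin{lemma}\label{lem:sparse}
There are $r\in(0,r_0)$ and $\Theta\in L^1(\Omega)$ such that, for all meshes and $0<t\leq1$,
\[
\sum_Kb_K^r\lesssim1,\qquad\sum_K\min\{t,\osc_K\}^2\lesssim t^{2-r}+\bar h^{2\sigma}\eta^2,\qquad e_K^{r_0}\lesssim\int_K\Theta .
\]
Moreover, $\Psi^{r_0}\in L^1(\Omega)$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $v$ be a piecewise polynomial on $\Gamma$ of fixed degree, with $O(n)$ pieces and $|v|\lesssim1$. Let $\rho$ be the distance to the set of its knots, which includes the corners. By (R1), $Y(v)$ is bounded in $H^{5/4}(\Omega)\subset C^{0,1/4}(\overline\Omega)$. Markov's inequality gives $|v^{(j)}|\lesssim\rho^{-j}$. A disc of radius $c\rho(x)$ about $x$ meets at most one piece, so scaled Schauder estimates yield
\begin{equation}\label{schauder}
|\nabla^jY(v)|\leq C_j\rho^{1/4-j},\qquad j\geq1 .
\end{equation}
Let $b_K(v)$ and $\osc_K(v)$ be formed with $v$ and $Y(v)$, and put $\rho_K=h_K+\min_K\rho$. We use Taylor's formula if $\min_K\rho\geq h_K$, and the global bounds otherwise. This gives
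\[
b_K(v)+\osc_K(v)\lesssim(h_K/\rho_K)^{k+1+\beta}\rho_K^{1/4}.
\]
With $r_1=2/(k+1+\beta)<r_0$ we obtain
\begin{equation}\label{r1}
\sum_K\big(b_K(v)+\osc_K(v)\big)^{r_1}\lesssim\int_\Omega\rho^{-2+r_1/4}\lesssim n .
\end{equation}

\emph{Step 2.} For every $a\geq0$ there are piecewise polynomials $\zeta_n$ on $\Gamma$, of a degree depending on $a$ and with $O(n)$ pieces, such that $\|z-\zeta_n\|_\Gamma\lesssim n^{-a}$. This is trivial for $a=0$, and we pass from $a$ to $a+1/4$.

The function $v_n=\Pi_{U_{ad}}(-\zeta_n/\alpha)$ has $O(n)$ pieces, and $\|u-v_n\|_\Gamma\lesssim n^{-a}$. Subdivide the pieces to length at most $1/n$, and add to $v_n$ the mean of $u-v_n$ on each. The result $v$ is bounded and satisfies $\|u-v\|_{H^{-1/2}(\Gamma)}\lesssim\delta:=n^{-a-1/2}$. Hence $\|z-z(v)\|_\Gamma\lesssim\delta$. Approximate $z(v)$ on $\Gamma$ by constants within distance $\delta^4$ of the knots. Elsewhere use Taylor polynomials of degree $\nu-1$ on intervals of length $\simeq\delta^{1/\nu}\rho$. By \eqref{schauder} the error is $O(\delta)$, and there are $O(n\delta^{-1/\nu}\log n)$ pieces. For large $\nu$ this is the claim for $a+1/4$.

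\emph{Step 3.} Choose $a$ and $r$ with $r_1+1/a<r<r_0$, and let $n\simeq t^{-1/a}$. The vectors $(b_K)$ and $(b_K(v_n))$ differ by $O(t)$ in the Euclidean norm. By \eqref{r1}, $\#\{K:b_K>t\}\lesssim t^{-r_1-1/a}$, which proves the first bound.

Only $O(n)$ elements have a knot of $\zeta_n$ on a boundary edge. On the others, the Lipschitz continuity of the truncation and an inverse estimate give
\[
\osc_K\lesssim\osc_K(v_n)+\|Y_h-Y(v_n)\|_K+\|\widehat z_h-\zeta_n\|_{\partial K\cap\Gamma}.
\]
The second bound follows from \eqref{r1} and Lemma \ref{lem:weak}.

\emph{Step 4.} We have $b_K\lesssim h_K^{1/4}$, and the first bound holds for each generation. Hence the sum of $b_K^{r_0}$ over the triangles of all generations is finite, and
\[
\Theta=1+\sum_Kb_K^{r_0}|K|^{-1}1_K\in L^1(\Omega).
\]
Let $c_K$ be the constant tensor $\nabla^k\Pi_k\bP$ on $K$. If $K$ is a child of $K'$, then $|c_K-c_{K'}|\lesssim h_{K'}^{-k-1}b_{K'}$. Summing over the ancestors and using $r_0\leq1$, we get $|c_K|^{r_0}\lesssim\Theta$ on $K$. The remaining claims follow, since $e_K\lesssim b_K+h_K^{k+1}|c_K|$ and $|c_K|\to\Psi(x)$ as $K$ shrinks to $x\in\Omega$.
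\end{proof}

\section{The adaptive algorithm}\label{sec5}
Fix $\theta\in(0,1)$ and any $m\geq3$. The index $\ell$ refers to the mesh $\T_\ell$. After solving \eqref{hdg} and computing the indicators, we proceed as follows.

\textbf{MARK.} Sort the indicators decreasingly, and let $\mathcal D_\ell$ be the shortest initial segment with $\eta_\ell(\mathcal D_\ell)^2\geq\theta\eta_\ell^2$. Put
\[
t_\ell=\min_{K\in\mathcal D_\ell}\eta_K,\qquad L_\ell=1+\log(\eta_\ell/t_\ell).
\]
The \emph{plain} algorithm marks $\M_\ell=\mathcal D_\ell$. The \emph{safeguarded} algorithm also marks every element that is $L_\ell$-close to some $K'$ with $\eta_{K'}\geq L_\ell^mt_\ell$.

\textbf{REFINE.} Bisect the marked elements once and take the smallest conforming closure.

The safeguard adds at most $\pi L_\ell^{-2}\eta_\ell^2/t_\ell^2$ elements, each with $\eta_K\leq t_\ell$. In both versions the unmarked set $\U_\ell=\T_\ell\setminus\M_\ell$ therefore satisfies
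\begin{equation}\label{unmarked}
\eta_K\leq t_\ell\ \text{ on }\U_\ell,\qquad\eta_\ell(\U_\ell)^2\geq(1-\theta-\pi L_\ell^{-2})\eta_\ell^2-t_\ell^2 .
\end{equation}

\begin{remark}
The safeguard uses no information on the singularities. It only adds elements whose indicator is smaller, by the factor $L_\ell^m$, than that of a nearby element. We need it because an indicator may vanish by cancellation where the error is large, and we cannot exclude that this recurs at a corner. Everything proved for the safeguarded algorithm also holds for a plain run in which the safeguard would add nothing from some step on.
\end{remark}

Below, $o(\cdot)$ refers to $\ell\to\infty$, and statements hold for both versions unless we say otherwise. By (M2), the elements of $\T_\ell$ have generation at most $\ell$. By (A2), (R3) and scaling, small triangles at the singular corner have $e_K\gtrsim h_K^\lambda$. Hence
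\begin{equation}\label{corner}
\eta_\ell^2\gtrsim e_\ell^2\gtrsim2^{-\lambda\ell}.
\end{equation}

\subsection{Linear convergence}
The next proof combines the familiar arguments for plain convergence \cite{msv2008}, quasi-orthogonality \cite{chx2009} and estimator reduction \cite{ckns2008,cfpp2014}.

\begin{lemma}\label{lem:conv}
We have $\bar h_\ell\to0$. There is $\varrho<1$ such that $\eta_{\ell+j}\lesssim\varrho^j\eta_\ell$ for all $\ell,j\geq0$ and, for large $\ell$,
\begin{equation}\label{estred}
\eta_{\ell+1}\leq\varrho\,\eta_\ell+C\|\bP_{\ell+1}-\bP_\ell\| .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1.} Testing \eqref{hdg} with the solution gives, componentwise,
\[
\|\bP_h\|^2+\sum_K\tau_K\|J\|_{\partial K}^2=(S_h,Y_h)+\langle G_h,\widehat Y_h\rangle_\Gamma .
\]
By \eqref{W} and the broken trace inequality, $\|\widehat Y_h\|_\Gamma\lesssim\|\bP_h\|+\|Y_h\|$, again componentwise. Since $u_h$ is bounded, so are $\bP_\ell$, $Y_\ell$ and $\eta_\ell$. Now \eqref{res} gives $|(\bP_\ell,\nabla v)|\lesssim\|v\|_\beta$. Hence $(\G\bP_\ell)$ is precompact in $L^2$.

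If $\br$ ranges over a precompact set, the norm of $(I-\Pi_0)\br$ on the elements with $h_K\leq H$ tends to zero uniformly as $H\to0$. Let $\bv_\ell=\Q\bP_\ell$. By Lemma \ref{lem:egsv}, $\bv_\ell-\mathcal I\bv_\ell$ is thus uniformly small on small elements. On the finitely many possible large elements it is a bounded polynomial minus $\G\bP_\ell$. So this sequence is precompact. The field $\bv_\ell$ is its projection onto $Z_\ell^\perp$, and these projections converge strongly because the spaces $Z_\ell$ are nested. Therefore $(\bP_\ell)$ is precompact.

No triangle is marked twice, so the largest size in $\M_\ell$ tends to zero. It follows that $\xi_\ell(\M_\ell)\to0$ and $\osc_\ell(\M_\ell)\to0$, and hence $e_\ell\lesssim\eta_\ell\to0$. By \eqref{level}, $e_K>0$ for every triangle, and so $\bar h_\ell\to0$.

\emph{Step 2.} Let $j\geq\ell$. By Lemma \ref{lem:weak} and an inverse estimate for $\widehat z_j-\widehat z_\ell$,
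\begin{equation}\label{frozen}
\begin{gathered}
\text{the vector $(\osc_K)_{K\in\T_j}$ changes by $O(\bar h_\ell^\sigma(\eta_\ell+\eta_j))$}\\
\text{if it is evaluated with the solution of step $\ell$.}
\end{gathered}
\end{equation}
With \eqref{rel} and Lemma \ref{lem:red}, this shows $\eta_j\lesssim\eta_\ell$ for large $\ell$. For a fixed discrete solution, a bisection multiplies $\eta_K^2$ by at most $2^{1/2-\beta}$. The marking criterion, inverse estimates and \eqref{frozen} then give \eqref{estred}.

Fix $M$, and let $\ell\leq i<\ell+M$. The field $\br=\bP_{i+1}-\bP_i$ has $\|\G\br\|=o(\eta_\ell)$. By Lemma \ref{lem:egsv}, applied to $\Q\br$, it lies within $o(\eta_\ell)$ of $Z_{i+1}$. Since $\bP-\bP_{i+1}\perp Z_{i+1}$,
\[
\|\bP_{i+1}-\bP_i\|^2=\|\bP-\bP_i\|^2-\|\bP-\bP_{i+1}\|^2+o(\eta_\ell^2).
\]
Summing and using \eqref{estred}, we find $M\eta_{\ell+M}^2\lesssim\sum_{i=\ell}^{\ell+M}\eta_i^2\lesssim\eta_\ell^2$ for large $\ell$, with constants independent of $M$. Taking $M$ large, and increasing $\varrho$ if necessary, completes the proof.
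\end{proof}

\subsection{The indicators in the interior and on unmarked elements}
Let $\Omega_0$ be the set of interior points of the triangles of $\T_0$ at which $\Psi>0$. It is open and has full measure. Let $\psi_K=h_K^{k+1}\Psi(x_K)$, where $x_K$ is the barycentre of $K$.

\begin{lemma}\label{lem:int}
For every compact $D\subset\Omega_0$,
\[
\sum_{K\in\T_\ell,\ K\cap D\neq\emptyset}(\eta_K-\psi_K)^2=o(\eta_\ell^2).
\]
\end{lemma}
\begin{proof}
Let $D'\subset\Omega_0$ be a compact neighbourhood of $D$. For large $\ell$ and $K$ meeting $D'$, Taylor's formula gives $e_K\simeq h_K^{k+1}$ and $b_K\lesssim h_Ke_K$, as well as
\[
|\xi_K-\psi_K|\lesssim\varepsilon_K+h_Ke_K,\qquad\osc_K\lesssim h_K^\beta e_K+\|Y-Y_\ell\|_K .
\]
It remains to bound $\varepsilon_K$. Apply Lemma \ref{lem:loc} to the set $\mathcal B$ of elements not meeting $D'$. For fixed $L,N$ and large $\ell$, no element meeting $D$ is $L$-close to one of $\mathcal B_N$. With Lemma \ref{lem:decay} we obtain
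\[
\sum_{K\cap D\neq\emptyset}\varepsilon_K^2\lesssim(L^{-1/8}+N^{-1/2}+o(1))\eta_\ell^2 ,
\]
and $L,N$ are arbitrary.
\end{proof}

We call an infinite sequence of steps \emph{fine} if $t_\ell\lesssim\eta_\ell^{1+1/k}$ along it, that is, if $t_\ell^{2-r_0}\lesssim\eta_\ell^2$. Along a fine sequence we have $L_\ell\to\infty$ and $L_\ell\lesssim|\log t_\ell|$ for large $\ell$. Hence
\begin{equation}\label{slack}
L_\ell^a\,t_\ell^{2-r}=o(\eta_\ell^2)\quad\text{for every fixed }a.
\end{equation}
By Lemma \ref{lem:sparse} and \eqref{unmarked}, we also have
\begin{equation}\label{fine}
\osc_\ell(\U_\ell)=o(\eta_\ell),\qquad\eta_\ell(\U_\ell)^2\geq(1-\theta-o(1))\eta_\ell^2
\end{equation}
along a fine sequence. The rest of the analysis rests on the property
\begin{equation}\label{U}
\varepsilon_\ell(\U_\ell)=o(\eta_\ell)\quad\text{along every fine sequence}.\tag{U}
\end{equation}

\begin{lemma}\label{lem:U}
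The safeguarded algorithm satisfies \eqref{U}.
\end{lemma}
\begin{proof}
We drop the index $\ell$ and fix $N$. Let $\mathcal B=\{K:b_K>t\}$. By Lemma \ref{lem:sparse}, $b(\T\setminus\mathcal B)^2\lesssim t^{2-r}$ and $\#\mathcal B_N\leq C_NL^{4N}t^{-r}$. Lemma \ref{lem:loc} and \eqref{slack} give
\[
\|\bP_h-\bP-\Q\bR_1\|\lesssim(N^{-1/4}+o(1))\eta .
\]
Let $\bR'$ be the restriction of $\bR_1$ to those $K$ for which $\omega_K^2$ contains an element with indicator at least $L^mt$. On the other elements $\|\bR\|_K\lesssim L^mt$, so
\[
\|\bR_1-\bR'\|^2\leq C_NL^{2m+4N}t^{2-r}=o(\eta^2).
\]
By the safeguard, there is $c>0$ such that no unmarked element is $cL$-close to an element on which $\bR'\neq0$. We apply Lemma \ref{lem:decay} with $\br'$ equal to $(I-\Pi_0)\Q\bR'$ on $\U$ and to zero elsewhere. This gives $\|\br'\|\lesssim L^{-1/8}\eta$. Hence $\varepsilon(\U)\lesssim(N^{-1/4}+o(1))\eta$, and $N$ is arbitrary.
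\end{proof}

\subsection{The speed of refinement away from the singularities}
Let $h_\ell(x)=h_K$ for $x\in K\in\T_\ell$. For $x\in\Omega_0$ in $K_0\in\T_0$, call the numbers $2^{j/2}h_{K_0}$, $j\in\mathbb Z$, admissible sizes. Let $H_t(x)$ be the largest admissible $H$ with $H^{k+1}\Psi(x)\leq t$, and set
\[
B(t)=\int_\Omega H_t^{2k}\Psi^2 .
\]
This is the squared estimator of an ideal mesh with threshold $t$. We have
\begin{equation}\label{ui}
H_t^{2k}\Psi^2\simeq t^{2-r_0}\Psi^{r_0},\qquad B(t)\simeq t^{2-r_0}.
\end{equation}
Since $\Psi^{r_0}\in L^1(\Omega)$, sets of small measure carry a small fraction of $B(t)$, uniformly in $t$.

For a compact $D\subset\Omega_0$, let $D_\delta(t)$ be the set of $x\in D$ with $|H^{k+1}\Psi(x)/t-1|\leq2\delta$ for some admissible $H$. This condition confines $\log\Psi$ to a bounded number of intervals of length $O(\delta)$. By \eqref{level},
\begin{equation}\label{ties}
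\sup_{t>0}|D_\delta(t)|\to0\quad\text{as }\delta\to0 .
\end{equation}
Put $\ut_\ell=\min_{i<\ell}t_i$ and $B_\ell=B(\ut_\ell)$. We call $\ell$ a \emph{record} if $t_\ell<\ut_\ell$. There are infinitely many records, since $t_\ell\leq\eta_\ell\to0$. At all other steps $B_{\ell+1}=B_\ell$.

\begin{lemma}\label{lem:bulk}
Assume \eqref{U}. Then the following hold.
\begin{itemize}
\item[(a)] The measure of $\{h_\ell<H_{\ut_\ell}\}$ tends to zero.
\item[(b)] $(1-o(1))B_\ell\leq\eta_\ell^2\lesssim B_\ell$. In particular, the records form a fine sequence.
\item[(c)] Along the records, the sets $X_\ell=\{h_\ell=H_{t_\ell}=H_{\ut_\ell}\}$ satisfy
\[
\int_{X_\ell}h_\ell^{2k}\Psi^2\geq(1-\theta-o(1))\eta_\ell^2 .
\]
\item[(d)] $B_{\ell+1}\geq(\kappa-o(1))B_\ell$, with $\kappa$ from \eqref{kappa}.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1.} By \eqref{xi}, unmarked elements satisfy $\eta_K\lesssim\min\{t_\ell,e_K\}+\varepsilon_K+\osc_K$. Along a fine sequence, \eqref{U}, \eqref{fine} and Lemma \ref{lem:sparse} thus give
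\begin{equation}\label{tail}
\eta_\ell(\mathcal S)^2\lesssim t_\ell^{2-r_0}\int_{\bigcup\mathcal S}\Theta+o(\eta_\ell^2)\qquad\forall\,\mathcal S\subset\U_\ell .
\end{equation}
If $t_\ell^{2-r_0}=o(\eta_\ell^2)$ held along some sequence, then \eqref{tail} with $\mathcal S=\U_\ell$ would contradict \eqref{fine}. Hence
\begin{equation}\label{tlow}
t_\ell\gtrsim\eta_\ell^{1+1/k}\quad\text{for all }\ell.
\end{equation}
With Lemma \ref{lem:conv} and \eqref{ui}, this proves $\eta_\ell^2\lesssim B_\ell$.

\emph{Step 2.} Fix a small $\delta>0$, a compact $D\subset\Omega_0$, and a compact neighbourhood $D'\subset\Omega_0$ of $D$. Call $K\in\M_i$ \emph{spurious} if it meets $D'$ and $\psi_K<(1-\delta)t_i$. Put $\nu_i=\eta_i^2/t_i^2$. A spurious element of $\mathcal D_i$ has $\eta_K-\psi_K>\delta t_i$. By Lemma \ref{lem:int}, step $i$ therefore has at most $(\gamma_i+\pi L_i^{-2})\nu_i$ spurious elements, where $\gamma_i\to0$.

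For $i<\ell$, \eqref{tlow} gives
\[
\nu_i\lesssim\min\{\eta_i^{-2/k},\ \eta_i^2\,\ut_\ell^{-2}\}.
\]
As functions of $\eta_i$, these two bounds cross at the value $\ut_\ell^{-r_0}$. By Lemma \ref{lem:conv}, each dyadic interval contains $\eta_i$ for a bounded number of indices $i$. Summing two geometric series gives $\sum_{i<\ell}\nu_i\lesssim\ut_\ell^{-r_0}$. Also $\ell\lesssim1+|\log\ut_\ell|$, and $L_i^{-2}\nu_i\leq\epsilon\nu_i+C_\epsilon$ for every $\epsilon>0$. Consequently the total number of spurious elements before step $\ell$ is $o(\ut_\ell^{-r_0})$.

Now let $\ell$ be large, and let $x\in D\setminus D_\delta(\ut_\ell)$ satisfy $h_\ell(x)<H:=H_{\ut_\ell}(x)$. On $D$ we have $H^2\simeq\ut_\ell^{r_0}\to0$. The triangle of size $H$ containing $x$ was bisected at a step $i<\ell$. By (M2), some $K\in\M_i$ of at least the same generation lies within distance $CH$ of $x$. It lies in $D'$ and in the same initial triangle as $x$, so $h_K\leq H$. Then
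\[
\psi_K\leq(1+o(1))H^{k+1}\Psi(x)<(1-\delta)\ut_\ell\leq(1-\delta)t_i ,
\]
and $K$ is spurious. The set of these $x$ thus has measure $o(\ut_\ell^{-r_0})\,\ut_\ell^{r_0}=o(1)$. We obtain (a) from \eqref{ties} by letting $\delta\to0$ and exhausting $\Omega_0$.

By Lemma \ref{lem:int}, $\int_Dh_\ell^{2k}\Psi^2\leq(1+o(1))\eta_\ell^2$ for every $D$. Together with (a) and \eqref{ui}, this completes (b).

\emph{Step 3.} Let $\ell$ run through the records, so that $t_\ell^{2-r_0}\simeq\eta_\ell^2$. By \eqref{fine}, \eqref{tail} and Lemma \ref{lem:int}, the sum of $\psi_K^2$ over the unmarked elements meeting $D$ is at least
\[
\Big(1-\theta-C\int_{\Omega\setminus D}\Theta-o(1)\Big)\eta_\ell^2 .
\]
Those with $\psi_K>(1+\delta)t_\ell$ have $\psi_K\leq C_\delta(\psi_K-\eta_K)$, and they contribute $o(\eta_\ell^2)$. On the others we have, for large $\ell$,
\[
\psi_K^2=(1+o(1))\int_Kh_\ell^{2k}\Psi^2,\qquad h_\ell^{k+1}\Psi\leq(1+2\delta)t_\ell,\qquad h_\ell^{2k}\Psi^2\lesssim\eta_\ell^2\Psi^{r_0}.
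\]
From their union we remove $\Omega\setminus D$, the set $D_\delta(t_\ell)$ and the set in (a). This costs an arbitrarily small fraction of $\eta_\ell^2$ if first $D$ is large, then $\delta$ is small, and then $\ell$ is large. At the remaining points $h_\ell\leq H_{t_\ell}\leq H_{\ut_\ell}\leq h_\ell$. This proves (c).

\emph{Step 4.} For a late record, $X_\ell\neq\emptyset$. This forces $t_\ell>2^{-(k+1)/2}\ut_\ell$, and hence $H_{t_\ell}\geq2^{-1/2}H_{\ut_\ell}$ everywhere. By (c) and (b),
\[
B_{\ell+1}=B(t_\ell)\geq2^{-k}B_\ell+(1-2^{-k})\int_{X_\ell}h_\ell^{2k}\Psi^2\geq(\kappa-o(1))B_\ell .\qedhere
\]
\end{proof}

\section{Asymptotic exactness and the critical bulk parameter}\label{sec6}
We need two more estimates. The first gives the speed of refinement at the singularities, and the second complements Lemma \ref{lem:bulk}(d).

\begin{lemma}\label{lem:speed}
Assume \eqref{U}, and let $\ell_1<\ell_2<\cdots$ be a fine sequence. For $1/2<s<\lambda$ there is $C$ such that, for every fixed $M$ and $n\to\infty$,
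\[
b_{\ell_{n+M}}\leq C2^{-sM/2}b_{\ell_n}+o(\eta_{\ell_n}),\qquad\osc_{\ell_{n+M}}\leq C2^{-\beta M/2}\osc_{\ell_n}+o(\eta_{\ell_n}).
\]
\end{lemma}
\begin{proof}
Consider the elements of $\T_{\ell_{n+M}}$ that lie in an element left unmarked at one of the steps $\ell_n,\dots,\ell_{n+M-1}$. They contribute $o(\eta_{\ell_n})$ to both quantities, by \eqref{U}, \eqref{fine}, \eqref{frozen} and monotonicity under bisection. All other elements are at least $M$ generations below $\T_{\ell_n}$. To these we apply Lemma \ref{lem:red} and \eqref{frozen}.
\end{proof}

\begin{lemma}\label{lem:step}
If $b_\ell=o(\eta_\ell)$, then $\|\bP-\bP_\ell\|=o(\eta_\ell)$, property \eqref{U} holds, and
\[
\xi_{\ell+1}^2\leq\kappa\,\xi_\ell^2+\osc_\ell^2+o(\eta_\ell^2).
\]
\end{lemma}
\begin{proof}
The first two claims follow from \eqref{flux}. By \eqref{xi}, the curl terms of $\xi_\ell$ and $\xi_{\ell+1}$ are $o(\eta_\ell)$. By an inverse estimate, we may replace $\bP_{\ell+1}$ by $\bP_\ell$ in $\xi_{\ell+1}$ at the cost $o(\eta_\ell)$. A bisection multiplies $h_K^{2k}$ by exactly $2^{-k}$, so
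\[
\xi_{\ell+1}^2\leq\xi_\ell^2-(1-2^{-k})\xi_\ell(\M_\ell)^2+o(\eta_\ell^2).
\]
Finally, $\xi_\ell(\M_\ell)^2\geq\theta\xi_\ell^2-\osc_\ell^2$.
\end{proof}

By \eqref{thetac} and \eqref{kappa}, $\theta<\theta_c$ is equivalent to $\kappa>2^{-\lambda}$. We can now prove the main results.

\begin{theorem}\label{thm1}
Assume (A1)--(A2), $k\geq1$ and $\lambda<\beta<1$. If $0<\theta<\theta_c$, then the safeguarded algorithm satisfies
\[
\lim_{\ell\to\infty}\frac{\mu_\ell}{E_\ell}=1,\qquad\lim_{\ell\to\infty}\frac{\|u-u_\ell\|_\Gamma+\|\bP-\bP_\ell\|}{E_\ell}=0,
\]
and
\[
\lim_{\ell\to\infty}E_\ell^{2/\ell}=1-\theta(1-2^{-k}).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:U}, we may use Lemmas \ref{lem:bulk} and \ref{lem:speed}. Let $\ell_n$ be the records. The sequence
\[
x_n=(b_{\ell_n}+\osc_{\ell_n})/B_{\ell_n}^{1/2}
\]
is bounded. Choose $s\in(1/2,\lambda)$ with $2^{-s}<\kappa$. Since $B_\ell$ changes only at records, Lemma \ref{lem:bulk}(d) gives $B_{\ell_{n+M}}\geq(\kappa^M-o(1))B_{\ell_n}$. Lemma \ref{lem:speed} then yields
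\[
x_{n+M}\leq C(2^{-s}/\kappa)^{M/2}x_n+o(1).
\]
We fix $M$ so that the factor is at most $1/2$, and conclude that $x_n\to0$.

For $\ell_n<\ell\leq\ell_{n+1}$ we have $b_\ell+\osc_\ell\leq b_{\ell_n}+\osc_{\ell_n}+o(\eta_{\ell_n})$ and $\eta_\ell^2\simeq B_\ell\simeq B_{\ell_n}$. Thus $b_\ell+\osc_\ell=o(\eta_\ell)$ along all steps, and $E_\ell\simeq\eta_\ell$ by \eqref{rel}. The first two limits follow from \eqref{flux} and Lemmas \ref{lem:mu} and \ref{lem:weak}.

Lemma \ref{lem:step} gives $\eta_{\ell+1}^2\leq(\kappa+o(1))\eta_\ell^2$, while Lemma \ref{lem:bulk}(b) and (d) give $\liminf\eta_\ell^{2/\ell}\geq\kappa$. This proves the third limit.
\end{proof}

\begin{theorem}\label{thm2}
Assume (A1)--(A2), $k\geq1$ and $\lambda<\beta<1$. If $\theta_c<\theta<1$, then both the plain and the safeguarded algorithm satisfy
\[
\liminf_{\ell\to\infty}\frac{\mu_\ell}{E_\ell}<1,\qquad\limsup_{\ell\to\infty}\frac{\|\bP-\bP_\ell\|}{E_\ell}>0 .
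\]
\end{theorem}
\begin{proof}
We have $b\leq\|\bP-\bP_h\|$ and $E\lesssim\eta$. By Lemma \ref{lem:mu}, it therefore suffices to derive a contradiction from $b_\ell=o(\eta_\ell)$. Under this hypothesis Lemma \ref{lem:step} applies, so \eqref{U} holds for either algorithm.

We first show that the sequence of all steps is fine. For the records this is Lemma \ref{lem:bulk}(b). Let $\ell$ be another large step, and let $i$ be the last record before it, so that $\ut_\ell=t_i$. By \eqref{estred} and Lemma \ref{lem:step}, $\eta_\ell\leq\varrho_1\eta_i$ with a fixed $\varrho_1<1$. On $X_i$ we have $h_\ell\leq h_i=H_{t_i}$. By Lemma \ref{lem:bulk}(a), equality holds outside a set of measure $o(1)$. Thus Lemma \ref{lem:bulk}(c) and \eqref{ui} provide a compact $D\subset\Omega_0$ and $c>0$, both independent of $\ell$, with
\[
\int_{X_i\cap D}h_\ell^{2k}\Psi^2\geq(1-\theta+c)\eta_\ell^2 .
\]
The elements of $\T_\ell$ that meet $X_i\cap D$ in positive measure have $\psi_K\leq(1+o(1))t_i$. By Lemma \ref{lem:int}, those among them with $\eta_K>2t_i$ contribute $o(\eta_\ell^2)$ to the integral. By the same lemma, the rest carry more than $(1-\theta)\eta_\ell^2$ of the squared estimator, so one of them belongs to $\mathcal D_\ell$. Hence $t_\ell\leq2\ut_\ell\lesssim\eta_\ell^{1+1/k}$, as claimed.

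Since $\theta>\theta_c$ and $\beta>\lambda$, we can choose $\vartheta$ with $\max\{\kappa,2^{-\beta}\}<\vartheta<2^{-\lambda}$. Put $A_\ell=\max_{i\leq\ell}\vartheta^{-i}\eta_i^2$. Lemma \ref{lem:speed}, applied to the sequence of all steps with a large fixed $M$, gives
\[
\vartheta^{-\ell-M}\osc_{\ell+M}^2\leq\tfrac12\vartheta^{-\ell}\osc_\ell^2+o(A_\ell).
\]
As $A_\ell$ is nondecreasing, it follows that $\vartheta^{-\ell}\osc_\ell^2=o(A_\ell)$. In the same way, Lemma \ref{lem:step} and $\kappa<\vartheta$ give $\vartheta^{-\ell}\xi_\ell^2=o(A_\ell)$. So $\vartheta^{-\ell}\eta_\ell^2=o(A_\ell)$, and $A_\ell$ is eventually constant. Then $\eta_\ell^2\lesssim\vartheta^\ell$, which contradicts \eqref{corner}.
\end{proof}

\begin{example}
On the L-shaped domain $\lambda=2/3$, and \eqref{thetac} gives the following values.
\[
\begin{array}{c|cccc}
k&1&2&3&\to\infty\\ \hline
\theta_c&0.740&0.493&0.423&0.370
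\end{array}
\]
The customary choice $\theta=1/2$ falls under Theorem \ref{thm1} for $k=1$, and under Theorem \ref{thm2} for every $k\geq2$. On the other hand, $\lambda>1/2$ on every Lipschitz polygon. Hence each $\theta\leq1-2^{-1/2}\approx0.29$ is below the critical value for all nonconvex polygons and all degrees.
\end{example}

\section{Conclusions}\label{sec7}
Under (A1)--(A2), and for the stabilization and the indicators fixed above, we have found the bulk parameter at which the HDG mismatch ceases to be an asymptotically exact measure of the error. It depends only on the largest angle and on the degree, and not on the control cost or the active set. For the safeguarded algorithm below this value, we have also determined the mean contraction factor.

Three questions remain open here. We have not treated $\theta=\theta_c$. We have not proved that the safeguard can be dropped from Theorem \ref{thm1}. Finally, for indicators whose weights depend on the element shape, such as the original ones of \cite{lc2020}, a bisection does not reduce the indicator by a fixed factor, and the critical value may differ from \eqref{thetac}.

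\end{document}
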